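\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\RSiC}{\textit{RSiC}\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\AF}{\textit{AnyFit}\xspace}

\title{Renting Servers in the Cloud:\\ The Exact Competitive Ratio of FirstFit for Equal Duration Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs with given sizes and durations arrive online and are placed irrevocably on servers of unit capacity. The objective is the total time for which servers are rented. We study \FF when all jobs have the same duration. Masoori, Narayanan and Pankratov proved a lower bound of $68/27\approx 2.519$ on its competitive ratio, against a known upper bound of $4$. We prove that the ratio is exactly $3$, both in the strict and in the asymptotic sense. For jobs of duration $1$ with only two arrival times $0$ and $t\in(0,1)$, the same authors proved an asymptotic lower bound of $\frac{34}{27}(1+t)$ and, for $t>47/84$, an upper bound of $\frac{168}{131}(1+t)$. We show that for every $t\in(0,1)$ the asymptotic ratio in this setting equals
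\[
\max\left\{\frac{17}{10},\ \frac{52+6t}{31},\ \frac{19+7t}{12},\ \frac{24+17t}{17},\ \frac{34(1+t)}{27}\right\}.
\]
Finally, for jobs of integer duration $\Delta\ge2$ with integer arrival times, we show that the worst-case ratio on long-running uniform servers is $3(1-1/\Delta)$ in the limit of many servers and long rental periods.
\end{abstract}

\section{Introduction}

Suppose that a company runs its customers' jobs on rented machines and pays for every moment at which a machine is busy. Each job takes up a fraction of a machine, has to be started as soon as it is submitted, and cannot be moved afterwards. A simple dispatching rule is \FF: use the oldest rented machine that has room for the job, and rent another one only if none has room. The rule makes good use of free space, but it ignores time. A small job placed on a machine that was about to become idle keeps that machine rented for the whole duration of the job. We determine how much this can cost when all jobs are equally long.

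The model is the problem of \emph{renting servers in the cloud} (\RSiC), also called MinUsageTime dynamic bin packing, due to Li, Tang and Cai~\cite{LTC14}. A job has a size in $(0,1]$, an arrival time and a finishing time. The jobs running together on a server may have total size at most $1$, and a server costs the length of its rental period. If all jobs arrive together and finish together, this is bin packing. Bounds for \RSiC are usually stated in terms of $\mu$, the longest duration of a job divided by the shortest.

Masoori, Narayanan and Pankratov~\cite{MNP21} singled out the case $\mu=1$. Here the general bound of Ren~\cite{Ren18} says that \FF is $4$-competitive. For jobs of duration $1$ arriving at two times $0$ and $t\in(0,1)$, Masoori et al.\ proved that the asymptotic ratio of \FF is at least $\frac{34}{27}(1+t)$, and that it is at most $\frac{168}{131}(1+t)$ if $t>47/84$. This left two gaps. For arbitrary arrival times the ratio was between $2.518$ and $4$. For two arrival times it was between $2.518$ and $2.565$ as $t\to1$, and the two bounds did not meet for any $t$.

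We close both gaps. Our results for \FF on jobs of equal duration are the following.
\begin{enumerate}
\item For arbitrary arrival times, the strict and the asymptotic competitive ratio are both exactly $3$ (Corollary~\ref{cor:three}). The lower bound holds even if all jobs are arbitrarily small (Theorem~\ref{thm:lb-small}). A second construction shows that it also holds on inputs whose span is negligible compared with the optimal cost (Theorem~\ref{thm:lb-many}).

\item For duration $1$ and arrival times $0$ and $t\in(0,1)$, the asymptotic competitive ratio is exactly
\begin{equation}\label{eq:R}
R(t)=\max\left\{\frac{17}{10},\ \frac{52+6t}{31},\ \frac{19+7t}{12},\ \frac{24+17t}{17},\ \frac{34(1+t)}{27}\right\}
\end{equation}
(Theorems~\ref{thm:two-lb} and~\ref{thm:two-ub}). Thus the lower bound of~\cite{MNP21} is tight precisely when $t\ge10/17$, and the bin packing ratio $17/10$ is the answer precisely when $t\le7/60$. For duration $2$ and arrival times $0$ and $1$, where~\cite{MNP21} gives the bounds $17/9$ and $2$, the asymptotic ratio is $65/34$.

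\item Suppose that jobs have integer duration $\Delta\ge2$ and integer arrival times, and that all servers of \FF start together and finish together. As the number of servers and their duration grow, the worst-case ratio is $3(1-1/\Delta)$ (Theorem~\ref{thm:long}). The upper bound for $\Delta=2$ is from~\cite{MNP21}.
\end{enumerate}
The bound of $3/2$ for long-running servers with $\Delta=2$ led Masoori et al.\ to suggest that \FF does worst when its servers are short lived. For arbitrary arrival times, our constructions approach the worst case with servers that run for a very long time, each receiving new work just before it would have been released.

Section~\ref{sec:related} reviews earlier work and identifies the ideas we take from it, and Section~\ref{sec:prelim} fixes notation. The three results are proved in Sections~\ref{sec:three}, \ref{sec:two} and~\ref{sec:long}. Section~\ref{sec:conclusion} lists the questions that remain.

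\section{Related Work}\label{sec:related}

For bin packing, the asymptotic ratio of \FF is $17/10$~\cite{GGU72,JDUGG74}. The lower bound uses items of sizes close to $1/6$, $1/3$ and $1/2$ with geometrically decreasing perturbations, and the upper bound uses a piecewise linear weight function. D\'osa and Sgall~\cite{DS13} removed the additive constant: if a list can be packed into $N$ bins, then \FF uses at most $17N/10$ bins. We use both this theorem and the classical instance. Our weight functions have the classical shape, written as a scaled size plus a bonus as in~\cite{DS13}, with coefficients that depend on $t$ and on the schedule.

For \RSiC, Li, Tang and Cai proved that \FF is $(2\mu+13)$-competitive~\cite{LTC14} and that no \AF algorithm has ratio below $\mu+1$~\cite{LTC16}. The upper bound was lowered to $\mu+4$ by Tang et al.~\cite{TLRC16} and to $\mu+3$ by Ren~\cite{Ren18}. Murhekar et al.~\cite{MAMR23} extended the latter bound to jobs with vector sizes. Li, Masoori, Narayanan and Pankratov~\cite{LMNP24} analyzed a class of algorithms containing \FF by comparing consecutive servers that are active at a fixed time. For one resource they obtain $3\mu+1$, which is again $4$ at $\mu=1$. Kamali and L\'opez-Ortiz~\cite{KL15} proved an upper bound of $2\mu+1$ for \NF.

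The closest work is that of Masoori, Narayanan and Pankratov~\cite{MNP21}; a sequel~\cite{MNP24} treats further restricted settings. Besides the results quoted above, \cite{MNP21} shows that \NF has ratio exactly $2$ for equal durations, using integrality to get rid of an additive term at each point in time. Our upper bound of $3$ applies this rounding step to the inequality of~\cite{LMNP24}. For two arrival times we take from~\cite{MNP21} the three categories of servers, the use of one weight function per arrival time, and the idea of prolonging a server with a job that fills half of its free space.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. An input $\sigma$ is a finite list of jobs in nondecreasing order of arrival, with ties ordered by the adversary. A job with arrival time $s$ and finishing time $s'$ is \emph{active} during $[s,s')$. Unless we say otherwise, every job has duration $s'-s=1$.

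A server is \emph{opened} when it receives its first job. It is \emph{released} at the moment all jobs assigned to it have finished, and from that moment on it is not used. In between it is \emph{active}, and the length of this period is denoted by $d(B)$ for a server $B$. \FF assigns each job to the earliest opened active server on which it fits, and opens a new server if there is none.

The \emph{load} $x(B,\tau)$ is the total size of the jobs of $B$ that are active at time $\tau$, and $x(\tau)$ is the total size of all jobs active at time $\tau$. The \emph{span} of an input is the measure of $\{\tau:x(\tau)>0\}$. We write $\FF(\sigma,\tau)$ for the number of servers of \FF that are active at time $\tau$, $\FF(\sigma)$ for the cost of \FF, and $\OPT(\sigma)$ for the least cost of a feasible assignment. Then
\begin{equation}\label{eq:basic}
\FF(\sigma)=\int_{\mathbb R}\FF(\sigma,\tau)\,d\tau
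\qquad\text{and}\qquad
\OPT(\sigma)\ge\int_{\mathbb R}\lceil x(\tau)\rceil\,d\tau .
\end{equation}
The \emph{strict} competitive ratio on a class of inputs is the supremum of $\FF(\sigma)/\OPT(\sigma)$ over the class. The \emph{asymptotic} ratio is the limit superior of this quotient as $\OPT(\sigma)\to\infty$. As in~\cite{MNP21}, the servers of \FF are called \emph{uniform} if they are all active during the same interval.

\section{Tight Competitive Ratio $3$ for \FF}\label{sec:three}

Arrival times are unrestricted in this section.

\subsection{Upper Bound}

We bound the number of active servers by the demand at the present time and the demand one time unit earlier.

\begin{theorem}\label{thm:ub3}
If every job of $\sigma$ has duration $1$, then for every time $\tau$,
\[
\FF(\sigma,\tau)\le 2\lceil x(\tau)\rceil+\lceil x(\tau-1)\rceil .
\]
Consequently $\FF(\sigma)\le3\cdot\OPT(\sigma)$.
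\end{theorem}

\begin{proof}
Let $B_1,\dots,B_k$ be the servers active at time $\tau$, in order of opening. The inequality is clear for $k\le1$, so let $k\ge2$. For $2\le i\le k$, choose a job of $B_i$ that is active at time $\tau$, and let $s\in(\tau-1,\tau]$ be its arrival time. When this job was assigned, $B_{i-1}$ had been opened and had not been released, so the job did not fit there. Every job active at time $s$ arrived in $(\tau-2,\tau]$, and is therefore active at time $\tau-1$ or at time $\tau$. Hence
\[
x(B_i,\tau)+x(B_{i-1},\tau)+x(B_{i-1},\tau-1)>1 .
\]
Summing over $i$, as in~\cite{LMNP24}, gives
\[
k-1<2x(\tau)+x(\tau-1)\le2\lceil x(\tau)\rceil+\lceil x(\tau-1)\rceil .
\]
The right-hand side is an integer, so it is at least $k$. Integrating and using~\eqref{eq:basic} gives the second claim.
\end{proof}

\begin{remark}
The proof extends to durations in $[1,\mu]$. A job that is active somewhere in $(\tau-\mu,\tau]$ is active at one of the times $\tau,\tau-1,\dots,\tau-\lceil\mu\rceil$. Hence $k-1<2x(\tau)+\sum_{j=1}^{\lceil\mu\rceil}x(\tau-j)$, and rounding and integrating give $\FF(\sigma)\le(\lceil\mu\rceil+2)\OPT(\sigma)$.
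\end{remark}

\subsection{Lower Bound}

Both of our constructions present jobs in \emph{rounds} spaced $\theta$ apart, where $1/2\le\theta<1$. When a round arrives, the only earlier jobs that are still active are those of the preceding round. In the first construction each round fits on one server, but \FF spreads it over three.

\begin{theorem}\label{thm:lb-small}
For every $\lambda>0$, the asymptotic competitive ratio of \FF on jobs of duration $1$ and size at most $\lambda$ is at least $3$.
\end{theorem}

\begin{proof}
Fix integers $N\ge1/(2\lambda)$ and $L\ge3$, and let $\delta=1/((4N+2)L)$. Round $i\in[L]$ arrives at time $(i-1)\theta$. A \emph{block} of round $i$ consists of $N$ jobs of size $(1/2-i\delta)/N$. Round $1$ is one block, and round $2$ is two blocks. Each round $i\ge3$ is two blocks followed by one job of size $2i\delta$. By the choice of $N$ and $\delta$, all sizes in round $i$ lie between $2i\delta$ and $\lambda$.

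We claim that in every round the first block goes to a server $B_1$, the second block (if any) to a server $B_2$, and the extra job (if any) to a server $B_3$. This is clear for round $1$. Suppose that it holds before round $i\ge2$. A server holding a block of round $i-1$ can take a whole block of round $i$. Its free space is then
\[
1-\left(\tfrac12-(i-1)\delta\right)-\left(\tfrac12-i\delta\right)=(2i-1)\delta<2i\delta ,
\]
so it takes no other job of round $i$. Thus the first block goes to $B_1$ and the second to $B_2$, which is opened in round $2$. For $i\ge3$ the extra job fits on neither of them. It opens $B_3$ if $i=3$, and it fits on $B_3$ if $i>3$, because $4L\delta<1$. This proves the claim.

The server $B_j$ receives a job in each of the rounds $j,\dots,L$, so $d(B_j)=(L-j)\theta+1$. Hence $\FF(\sigma)=(3L-6)\theta+3$. Every round has total size at most $1$, so $\OPT(\sigma)\le L$. Also $\OPT(\sigma)$ is at least the span, which tends to infinity with $L$. The asymptotic ratio is therefore at least $3\theta$, and we let $\theta\to1$.
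\end{proof}

\begin{corollary}\label{cor:three}
For jobs of equal duration with arbitrary arrival times, the strict and the asymptotic competitive ratio of \FF are both equal to $3$.
\end{corollary}

The input above uses only three servers. It leaves open a bound of the form $\FF\le\rho\cdot\OPT+c\cdot\mathrm{span}$ with $\rho<3$ and $c$ constant. The next theorem, with $k,L\to\infty$ and $\theta\to1$, rules this out. Its jobs have size close to $1/3$, with geometric perturbations in the spirit of~\cite{GGU72}.

\begin{theorem}\label{thm:lb-many}
For all positive integers $k,L$ and all $\theta\in[1/2,1)$, there is an input $\sigma$ with jobs of duration $1$ and arrival times $0,\theta,\dots,L\theta$ on which \FF uses $k$ servers, each active during $[0,L\theta+1)$, while $\OPT(\sigma)\le k+L(k/3+6)$.
\end{theorem}

\begin{proof}
Let $\varepsilon_j=4^{-j-2}$ for $j\in[k]$. Round $0$ consists of $k$ jobs of size $3/5$, which open servers $B_1,\dots,B_k$. Round $i\in[L]$ arrives at time $i\theta$ and has $k$ jobs, the $j$th of which has size
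\[
x_{i,j}=\begin{cases}1/3-\varepsilon_j&\text{if $i+j$ is even,}\\ 1/3+2\varepsilon_j&\text{if $i+j$ is odd.}\end{cases}
\]
We show by induction along the input that the $j$th job of each round goes to $B_j$. Placing it there results in load $2/3+\varepsilon_j$ if $i\ge2$, and in a load within $1/32$ of $14/15$ if $i=1$. In both cases the load lies in $[2/3+\varepsilon_j,1]$, so the job fits on $B_j$. A server $B_h$ with $h<j$ has already received its job of this round, and has free space at most $1/3-\varepsilon_h<x_{i,j}$. This completes the induction.

An offline solution can serve each round separately, with servers of cost $1$. Round $0$ needs $k$ servers. In round $i\ge1$, all but at most six jobs can be split into groups with indices $j,j+1,\dots,j+5$, where $i+j$ is even. Such a group fits on two servers, since
\begin{align*}
x_{i,j}+x_{i,j+1}+x_{i,j+3}&=1-\varepsilon_j+2\varepsilon_{j+1}+2\varepsilon_{j+3}<1,\\
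x_{i,j+2}+x_{i,j+4}+x_{i,j+5}&=1-\varepsilon_{j+2}-\varepsilon_{j+4}+2\varepsilon_{j+5}<1 .
\end{align*}
So $k/3+6$ servers suffice for the round.
\end{proof}

\section{Jobs with Two Arrival Times}\label{sec:two}

In this section every job has duration $1$ and is either \emph{early}, arriving at time $0$, or \emph{late}, arriving at time $t\in(0,1)$. A job is \emph{large} if its size exceeds $1/2$, and \emph{small} otherwise. All jobs are active at time $t$. Hence a set of jobs can share a server exactly when its total size is at most $1$, and \FF makes the same decisions as it does in bin packing. A server costs $1+t$ if it has both early and late jobs, and $1$ otherwise.

\subsection{Lower Bound}

We start from the classical instance of Garey, Graham and Ullman. It is written out in the proof of Theorem~5.1 of~\cite{MNP21}; taking the perturbation there small enough gives the following statement.

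\begin{lemma}[\cite{GGU72}]\label{lem:ggu}
For every positive integer $k$ there is a list of items that can be packed into $10k+1$ bins and on which \FF opens $17k$ bins. In order of opening, these are $2k$ bins with load in $(\frac56,\frac56+\frac1{100}]$, then $5k$ bins with load in $(\frac23,\frac23+\frac1{100}]$, and then $10k$ bins with load in $(\frac12,\frac12+\frac1{100}]$.
\end{lemma}

Masoori et al.\ prolong all $17k$ servers with late jobs. We add two options. The adversary may prolong only the fuller servers, which takes less volume. It may also send large late jobs, each of which opens a server of \FF but can share an offline server with the prolonging jobs.

\begin{theorem}\label{thm:two-lb}
For every $t\in(0,1)$, the asymptotic competitive ratio of \FF on jobs of duration $1$ with arrival times $0$ and $t$ is at least $R(t)$.
\end{theorem}

\begin{proof}
Let $k$ be a multiple of $6$, and let the early jobs be the list of Lemma~\ref{lem:ggu}. Associate with the servers of its three groups the values $g=1/6$, $1/3$ and $1/2$, respectively. Choose $\varepsilon>0$ such that every server has load greater than $1-g+2\varepsilon$.

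Let $n\in\{0,2k,7k,17k\}$. At time $t$, present for each of the first $n$ servers, in order, a job of size $g/2-\varepsilon$. This job fits on its server, because $g/2>1/100$. Once it is placed there, the free space is less than $g/2-\varepsilon$. As the sizes presented are nondecreasing, the server takes no further job. By induction, \FF puts one job on each of the first $n$ servers, and its cost becomes $17k+nt$.

Group these late jobs into \emph{bundles} of six jobs of size $1/12-\varepsilon$, three jobs of size $1/6-\varepsilon$, or two jobs of size $1/4-\varepsilon$. A bundle has total size less than $1/2-\varepsilon$. For the four values of $n$, the number of bundles is $b=0$, $k/3$, $2k$ and $7k$.

Now present $b$ more late jobs, each of size $1/2+\varepsilon$. All servers of \FF are more than half full, so each of these jobs opens a new one. An offline solution puts each of them together with one bundle. Therefore
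\[
\frac{\FF(\sigma)}{\OPT(\sigma)}\ge\frac{17k+nt+b}{10k+1+b}.
\]
As $k\to\infty$, the four choices of $n$ give the first four terms of~\eqref{eq:R}. The fifth term is the bound of~\cite{MNP21}: take $n=17k$, omit the large late jobs, and pack the bundles in pairs. The ratio is then at least $17k(1+t)/(10k+1+7k/2)$, which tends to $\frac{34}{27}(1+t)$.
\end{proof}

\subsection{Upper Bound}

We will assign weights to jobs so that, up to a bounded total error, each server of \FF weighs at least its cost, while each feasible server weighs at most $R(t)$ times its cost.

Following~\cite{MNP21}, a server of \FF has \emph{category $C$} if all its jobs are early, \emph{category $D$} if it has early and late jobs, and \emph{category $E$} if all its jobs are late. The \emph{base} of a server is the set of its jobs that arrive at its opening time. So the base consists of the early jobs in categories $C$ and $D$, and of all jobs in category $E$. A server is \emph{exceptional} if its base contains no large job and has total size at most $2/3$.

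For a server $B$ with early jobs, let $g(B)$ be $1$ minus their total size, and let $m(B)$ be the smallest of their sizes. For a server $B$ with late jobs, let $r(B)$ be $1$ minus the total size of \emph{all} its jobs, and let $m'(B)$ be the smallest size of its late jobs. Define the \emph{errors}
\[
e(B)=(g(B)-m(B))^+,\qquad e'(B)=(r(B)-m'(B))^+ ,
\]
with $e(B)=0$ in category $E$ and $e'(B)=0$ in category $C$.

\begin{lemma}\label{lem:errors}
At most two exceptional servers are opened at each of the times $0$ and $t$. Moreover, $\sum_Be(B)\le1$ and $\sum_Be'(B)\le1$, where the sums range over the servers of \FF.
\end{lemma}

\begin{proof}
Suppose that exceptional servers $B,B',B''$ are opened in this order at the same time. The jobs in the bases of $B'$ and $B''$ did not fit on $B$, so their sizes exceed $1/3$. Each of these two bases is therefore a single small job. But then the job that opened $B''$ would have fit on $B'$, a contradiction.

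Let $B_1,B_2,\dots$ be the servers with early jobs in order of opening, and put $G_0=0$ and $G_i=\max_{j\le i}g(B_j)$. An early job of $B_i$ was rejected by each $B_j$ with $j<i$, at a moment when $B_j$ had free space at least $g(B_j)$. Hence $m(B_i)>G_{i-1}$, and
\[
e(B_i)\le(g(B_i)-G_{i-1})^+=G_i-G_{i-1}.
\]
The sum telescopes to at most $1$. The same argument, applied to the servers with late jobs and to $r$ and $m'$, bounds $\sum_B e'(B)$.
\end{proof}

Next we describe a family of weight functions. Let $\psi(x)=\min\{1,(6x-1)^+\}$. Call a triple $(\alpha,\beta,\gamma)$ \emph{admissible} if $\alpha>0$ and $\gamma\ge2\beta\ge0$, and for such a triple define
\[
\varphi_{\alpha,\beta,\gamma}(x)=\alpha x+\begin{cases}\beta\,\psi(x)&\text{if }x\le1/2,\\ \gamma&\text{if }x>1/2.\end{cases}
\]
The classical weight function for bin packing corresponds to $(\frac65,\frac1{10},\frac25)$. The weight of a set of jobs is the sum of the weights of their sizes.

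\begin{lemma}\label{lem:family}
Let $\varphi=\varphi_{\alpha,\beta,\gamma}$ for an admissible triple, and let $Y$ be a nonempty set of jobs with total size $1-g\le1$ and smallest size $m$.
\begin{itemize}
\item[(i)] $\varphi(Y)\le\alpha+\beta+\gamma$.
\item[(ii)] Suppose that $Y$ has no large job and $g<1/3$. If $F$ is convex on $[0,1/3]$ with $F(0)\le\alpha$, $F(1/6)\le5\alpha/6$ and $F(1/3)\le2\alpha/3+2\beta$, then $\varphi(Y)\ge F(g)-12\beta(g-m)^+$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $s$ be the total size of the small jobs of $Y$, and let $n$ of them have size above $1/6$. The sum of $\psi$ over the small jobs is at most $\min\{n,6s-n\}$. This is always at most $3$, so without a large job $\varphi(Y)\le\alpha+3\beta\le\alpha+\beta+\gamma$. If there is a large job, it is unique and $s<1/2$. Then the minimum is at most $1$, because $n$ is an integer, and the bound follows again.

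(ii) The set $Y$ has at least two jobs, and $\psi$ is nondecreasing and $6$-Lipschitz. Hence
\[
\varphi(Y)\ge\alpha(1-g)+2\beta\psi(g)-12\beta(g-m)^+ .
\]
The function $u\mapsto\alpha(1-u)+2\beta\psi(u)$ is affine on $[0,1/6]$ and on $[1/6,1/3]$, and is at least $F$ at the three endpoints. By convexity it is at least $F$ on both intervals.
\end{proof}

From now on write $R=R(t)$ and
\[
p=\min\{R,\ 2(R-1)\}.
\]
The number $p$ is the weight that we would like to give to one unit of late volume. The two terms come from the offline servers in the proof of Theorem~\ref{thm:two-lb}. One with two bundles weighs about $p$, and one with a bundle and a large job weighs about $1+p/2$. Neither may weigh more than $R$.

The five affine functions in~\eqref{eq:R} have increasing slopes, and consecutive ones meet at $7/60$, $7/29$, $7/17$ and $10/17$. Also $R(10/17)=2$. This gives Table~\ref{tab:R}.

\begin{table}[ht]
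\centering
\caption{The values of $R$ and $p$.}\label{tab:R}
\medskip
\begin{tabular}{@{}clll@{}}
\toprule
Row & Range of $t$ & $R$ & $p$\\
\midrule
1 & $(0,\,7/60]$ & $17/10$ & $7/5$\\
2 & $[7/60,\,7/29]$ & $(52+6t)/31$ & $(42+12t)/31$\\
3 & $[7/29,\,7/17]$ & $(19+7t)/12$ & $7(1+t)/6$\\
4 & $[7/17,\,10/17]$ & $(24+17t)/17$ & $(14+34t)/17$\\
5 & $[10/17,\,1)$ & $34(1+t)/27$ & $34(1+t)/27$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:identity}
For all $t\in(0,1)$ we have $\frac75\le p\le\frac32(1+t)$ and
\begin{equation}\label{eq:identity}
R=\frac{17}{10}+\frac15\left(t-\frac p{12}\right)^++\frac12\left(t-\frac p6\right)^++\left(t-\frac p4\right)^+ .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $p$ can be read from the table. In row 1 we have $t\le p/12$, so both sides of~\eqref{eq:identity} equal $17/10$. In the other rows the signs are as follows:
\begin{align*}
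\text{row 2:}\quad&t-\tfrac p{12}=\tfrac{60t-7}{62}\ge0\ge\tfrac{29t-7}{31}=t-\tfrac p6,
&\text{row 4:}\quad&t-\tfrac p4=\tfrac{17t-7}{34}\ge0,\\
\text{row 3:}\quad&t-\tfrac p6=\tfrac{29t-7}{36}\ge0\ge\tfrac{17t-7}{24}=t-\tfrac p4,
&\text{row 5:}\quad&t-\tfrac p4=\tfrac{37t-17}{54}\ge0 .
\end{align*}
So the right-hand side of~\eqref{eq:identity} is $\frac{17}{10}+\frac t5-\frac p{60}$ in row 2, $\frac{17+7t-p}{10}$ in row 3, and $\frac{17}{10}(1+t)-\frac{7p}{20}$ in rows 4 and 5. Substituting $p$ gives $R$ each time.
\end{proof}

When $p<3/2$, giving weight $px$ to small late jobs may leave a server of category $E$ too light. Such a server, however, forces every server of category $C$ to be well over half full, and this lets us lower the weight of large early jobs. We therefore choose three parameters $q,\beta',\eta$ according to the schedule of \FF.

\begin{description}
\item[Case 1:] Every non-exceptional server of category $E$ without a large job has total size at least $1/p$. Set $q=p$, $\beta'=0$ and $\eta=0$.
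\item[Case 2:] Some non-exceptional server of category $E$ without a large job has total size less than $1/p$. Set $q=6R-9$, $\beta'=\frac12-\frac q3$ and $\eta=\frac1{50}$.
\end{description}

\begin{lemma}\label{lem:case2}
In Case 2, every server $B$ of category $C$ has $g(B)<5/14$. Furthermore,
\[
\frac65\le q<\frac32,\qquad 0<p-q\le\frac15,\qquad \frac q4\ge t+\eta .
\]
\end{lemma}

\begin{proof}
The server that witnesses Case 2 has at least two jobs, and its total size lies strictly between $2/3$ and $1/p\le5/7$. One of its jobs thus has size less than $5/14$. This job was rejected by every server of category $C$, which proves the first claim.

From $2/3<1/p$ we get $p<3/2<R$. Hence $p=2(R-1)$ and $17/10\le R<7/4$. This gives the bounds on $q$ and on $p-q=7-4R$. Finally, $R\ge(19+7t)/12$ implies both $t<2/7$ and $q\ge(1+7t)/2$. Therefore $q/4-t\ge(1-t)/8>\eta$.
\end{proof}

In both cases we now have
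\begin{equation}\label{eq:q}
\tfrac65\le q\le\tfrac32(1+t)\qquad\text{and}\qquad0\le\beta'\le\tfrac1{10}.
\end{equation}
Let
\[
f(g)=1+\left(t-\frac{qg}2\right)^+ .
\]
This function is convex, nonincreasing and $(q/2)$-Lipschitz. It is the weight that early jobs leaving free space $g$ should supply: either their server costs $1$, or it costs $1+t$ and receives late volume of at least about $g/2$. Put
\[
\alpha=\frac65f\!\left(\frac16\right),\qquad
\beta=\frac12f\!\left(\frac13\right)-\frac\alpha3,\qquad
\gamma=f\!\left(\frac12\right)-\frac\alpha2-\eta,\qquad
\gamma'=\left(1-\frac q2\right)^+ .
\]
Early jobs are weighted by $w_1=\varphi_{\alpha,\beta,\gamma}$ and late jobs by $w_2=\varphi_{q,\beta',\gamma'}$. We write $W(B)$ for the total weight of the jobs of a server $B$.

\begin{lemma}\label{lem:parameters}
The triples $(\alpha,\beta,\gamma)$ and $(q,\beta',\gamma')$ are admissible, and each has sum at most $R$. Also $1+t\le\alpha\le\frac65(1+t)$ and $\beta\le\frac15$.
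\end{lemma}

\begin{proof}
By~\eqref{eq:q} we have $\frac78(1+t)\le1+t-\frac q{12}\le f(\frac16)\le1+t$. This gives the bounds on $\alpha$, and hence $q\le3\alpha/2$. By the Lipschitz property of $f$,
\begin{align*}
2\beta&=f(\tfrac13)-f(\tfrac16)+\frac\alpha6\ge\frac\alpha6-\frac q{12}\ge\frac\alpha{24}>0,\\
\gamma-2\beta&=f(\tfrac12)-f(\tfrac13)+\frac\alpha6-\eta\ge\frac\alpha{24}-\eta>0 .
\end{align*}
Since $f$ is nonincreasing, $\beta\le\frac12f(\frac16)-\frac25f(\frac16)\le\frac15$. Next,
\[
\alpha+\beta+\gamma+\eta=\tfrac15f(\tfrac16)+\tfrac12f(\tfrac13)+f(\tfrac12),
\]
which is the right-hand side of~\eqref{eq:identity} with $q$ in place of $p$. In Case 1 it equals $R$. In Case 2 we have $t<q/4<p/4$, so the last term of~\eqref{eq:identity} vanishes for both $p$ and $q$. The other terms grow by at most $(p-q)(\frac1{60}+\frac1{12})\le\frac1{50}=\eta$. Thus $\alpha+\beta+\gamma\le R$ in both cases.

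In Case 1 the second triple is admissible because $\beta'=0$, and its sum is $\max\{p,1+p/2\}\le R$. In Case 2 we have $\gamma'-2\beta'=q/6>0$, and the sum is $3/2+q/6=R$.
\end{proof}

\begin{lemma}\label{lem:servers}
The weights have the following properties.
\begin{itemize}
\item[(i)] Every non-exceptional server $B$ of \FF satisfies $W(B)\ge d(B)-\frac{12}5e(B)-\frac32e'(B)$.
\item[(ii)] If $t\ge7/60$, then every server $S$ of a feasible assignment satisfies $W(S)\le R\cdot d(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) First let $B$ have category $C$ or $D$. Let $Y$ be its base and $g=g(B)$. Put $T=1$ in category $C$ and $T=1+t-qg/2$ in category $D$, so that $T\le f(g)$. We claim that
\begin{equation}\label{eq:base}
w_1(Y)\ge T-\tfrac{12}5e(B).
\end{equation}
If $Y$ has no large job, then $g<1/3$. We have $f(0)=1+t\le\alpha$, $f(1/6)=5\alpha/6$ and $f(1/3)=2\alpha/3+2\beta$. So~\eqref{eq:base} follows from Lemma~\ref{lem:family}(ii) with $F=f$, since $\beta\le1/5$.

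If $Y$ has a large job, then $g<1/2$ and
\begin{equation}\label{eq:large}
w_1(Y)\ge\alpha(1-g)+\gamma=f(\tfrac12)-\eta+\alpha(\tfrac12-g).
\end{equation}
Note that $\alpha\ge\max\{1,q/2\}$. In Case 1, the right-hand side of~\eqref{eq:large} is at least $f(g)$ by the Lipschitz property. In Case 2 we use Lemma~\ref{lem:case2}. In category $C$ we have $\frac12-g>\frac17$, so the right-hand side exceeds $1-\eta+\frac17>T$. In category $D$ it is at least $1-\eta+q/4-qg/2\ge T$. This proves~\eqref{eq:base}, and settles category $C$.

In category $D$, let $z$ be the total size of the late jobs of $B$. Then $z=g-r(B)$ and $z\ge m'(B)\ge r(B)-e'(B)$. Adding these gives $2z\ge g-e'(B)$. The late jobs therefore weigh at least
\[
qz\ge\frac{qg}2-\frac q2e'(B)\ge\frac{qg}2-\frac32e'(B).
\]
Together with~\eqref{eq:base} and $d(B)=1+t$, this is the required bound.

Finally let $B$ have category $E$, so that $d(B)=1$. If $B$ has a large job, that job weighs at least $q/2+\gamma'\ge1$. Suppose that it has none. In Case 1 its total size is at least $1/q$, so $W(B)\ge1$. In Case 2 we have $5q/6\ge1$ and $2q/3+2\beta'=1$. Lemma~\ref{lem:family}(ii) with $F\equiv1$ gives $W(B)\ge1-12\beta'e'(B)$, and $12\beta'<3/2$.

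\smallskip
(ii) If all jobs of $S$ are early, or all are late, then $W(S)\le R$ by Lemmas~\ref{lem:family}(i) and~\ref{lem:parameters}. Otherwise $d(S)=1+t$, and we bound the jobs one at a time. Since $\psi(x)\le3x$, for $x\le1/2$ we have
\[
w_1(x)\le(\alpha+3\beta)x=\tfrac32f(\tfrac13)x,\qquad w_2(x)\le(q+3\beta')x\le\max\{q,\tfrac32\}x .
\]
So a small job of size $x$ weighs at most $\frac32(1+t)x$. For $x>1/2$,
\[
w_1(x)\le\max\{1,\,1+t-\tfrac q4\}+\alpha(x-\tfrac12),\qquad w_2(x)=\max\{1,\tfrac q2\}+q(x-\tfrac12).
\]
By~\eqref{eq:q} and $t\ge7/60$, each of $1$, $1+t-q/4$ and $q/2$ is at most $\frac{19}{20}(1+t)$. Both slopes are at most $\frac32(1+t)$. So a large job of size $x$ weighs at most $(1+t)(\frac32x+\frac15)$. As $S$ has at most one large job, $W(S)\le\frac{17}{10}(1+t)\le R\cdot d(S)$.
\end{proof}

\begin{theorem}\label{thm:two-ub}
Let $t\in(0,1)$. If every job of $\sigma$ has duration $1$ and arrives at time $0$ or $t$, then
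\[
\FF(\sigma)\le R(t)\cdot\OPT(\sigma)+10 .
\]
\end{theorem}

\begin{proof}
Suppose first that $t\ge7/60$, and let $W$ be the total weight of all jobs. By Lemma~\ref{lem:errors}, the exceptional servers cost at most $2(1+t)+2<6$ in total. Summing Lemma~\ref{lem:servers}(i) over the other servers and using Lemma~\ref{lem:errors} again, we get
\[
\FF(\sigma)\le W+6+\tfrac{12}5+\tfrac32<W+10 .
\]
Summing Lemma~\ref{lem:servers}(ii) over the servers of an optimal assignment gives $W\le R\cdot\OPT(\sigma)$.

Now let $t<7/60$, so that $R(t)=17/10$. Suppose that \FF uses $K$ servers, $K'$ of them in category $D$. Suppose that an optimal assignment uses $N$ servers, $N'$ of them with both early and late jobs. If the late jobs are moved to another time $u\in(0,1)$, then \FF makes the same decisions and the second assignment stays feasible. Hence the inequality
\[
K+uK'\le\tfrac{17}{10}(N+uN')+10
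\]
holds at $u=7/60$, by the first part of the proof. It holds at $u=0$ by the bin packing bound $K\le17N/10$ of~\cite{DS13}. Both sides are affine in $u$, so it holds at $u=t$.
\end{proof}

Theorems~\ref{thm:two-lb} and~\ref{thm:two-ub} match. Taking $t=1/2$ and rescaling time gives the second corollary below.

\begin{corollary}
For every $t\in(0,1)$, the asymptotic competitive ratio of \FF on jobs of duration $1$ with arrival times $0$ and $t$ is exactly $R(t)$. Its supremum over $t$ is $68/27$.
\end{corollary}

\begin{corollary}
The asymptotic competitive ratio of \FF on jobs of duration $2$ with arrival times $0$ and $1$ is exactly $65/34\approx1.912$.
\end{corollary}

\section{Tight Bound for Long-Running Uniform Servers}\label{sec:long}

It remains to relate the ratio $3$ to the bound $3/2$ proved in~\cite{MNP21} for long-running uniform servers with jobs of duration $2$. If arrival times are integers and jobs have duration $\Delta$, a server stays active only if it receives a job at least once every $\Delta-1$ time units. This accounts exactly for the difference.

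\begin{theorem}\label{thm:long}
Let $\Delta\ge2$, $k\ge2$ and $\ell\ge\Delta$ be integers. Suppose that all jobs of $\sigma$ have duration $\Delta$ and arrival times in $\{0,1,\dots,\ell\}$, and that \FF uses $k$ servers, each active during $[0,\ell+\Delta)$. Then
\[
\frac{\FF(\sigma)}{\OPT(\sigma)}\le3\left(1-\frac1\Delta\right)\cdot\frac k{k-1}\cdot\frac{\ell+\Delta}{\ell-\Delta+3}.
\]
For every $\Delta\ge2$ there are such inputs with $k,\ell\to\infty$ on which the ratio tends to $3(1-1/\Delta)$.
\end{theorem}

\begin{proof}
Let $B_1,\dots,B_k$ be the servers in order of opening. Each receives jobs at times $0$ and $\ell$, and its consecutive arrival times differ by at most $\Delta-1$. So for every integer $a$ with $0\le a\le\ell-\Delta+2$, each server receives a job during $I_a=\{a,\dots,a+\Delta-2\}$.

For $i\ge2$, a job that $B_i$ receives during $I_a$ does not fit on $B_{i-1}$. The jobs that block it there arrived during $J_a=\{a-\Delta+1,\dots,a+\Delta-2\}$. Write $A(I)$ for the total size of the jobs arriving during $I$. Summing over $i$ gives
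\[
k-1<A(I_a)+A(J_a).
\]
An integer belongs to at most $\Delta-1$ of the sets $I_a$ and to at most $2(\Delta-1)$ of the sets $J_a$. If $V$ is the total size of all jobs, summing over $a$ gives
\[
(k-1)(\ell-\Delta+3)<3(\Delta-1)V .
\]
The upper bound follows from $\OPT(\sigma)\ge\Delta V$ and $\FF(\sigma)=k(\ell+\Delta)$.

For tightness, take the input of Theorem~\ref{thm:lb-many} with $\theta=1-1/\Delta$ and multiply all times by $\Delta$. The result satisfies the hypotheses with $\ell=L(\Delta-1)$ for $L\ge2$. Its ratio is at least $k(L\theta+1)/(k+L(k/3+6))$, which tends to $3\theta$ as $k,L\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On jobs of equal duration with arbitrary arrival times, \FF has competitive ratio exactly $3$, compared with $2$ for \NF~\cite{MNP21}. With duration $1$ and two arrival times $0$ and $t\in(0,1)$, its asymptotic ratio is the piecewise linear function $R(t)$, which rises from $17/10$ to $68/27$. We have not determined the strict ratio for two arrival times. For $t=1/2$ it lies between $65/34$ and the upper bound $2$ of~\cite{MNP21}, and we do not know whether the additive constant in Theorem~\ref{thm:two-ub} can be removed. It would also be interesting to know the exact ratio when the number of arrival times is a fixed integer greater than two.

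\end{document}
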